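\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\unet}{\mathcal{U}}
\newcommand{\xin}{\xi_{\mathrm{in}}}
\newcommand{\xout}{\xi_{\mathrm{out}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Half the Pixels Suffice: A Short Proof of the\\
Approximation Theorem for U-Shaped Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
U-shaped networks are a standard tool for image reconstruction. In their study
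of hallucinations, Li, Rosellon-Inclan, Kutyniok and Starck bound the error with
which such networks approximate a Lipschitz imaging operator. Their proof passes
through polynomial approximation and quadrature, and takes its rate from a deep
approximation theorem based on bit extraction. We give a short, self-contained
proof that needs none of these tools. The discretization term in the bound
already pays for discarding half of the pixels. Once they are discarded, a
difference of two maxima of affine functions attains the required rate, and
three explicit convolutional blocks compute it. The argument also yields a
smaller error bound with explicit constants, uses only logarithmic depth, and
removes one of the two assumptions.
\end{abstract}

\section{Introduction}

Neural networks that reconstruct images sometimes produce plausible structures
that do not belong to the scene. Li, Rosellon-Inclan, Kutyniok and
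Starck~\cite{chem} propose a measure of such hallucinations, relate it to the
reconstruction error, and then estimate this error for U-shaped networks. Their
main theorem \cite[Theorem~3.3]{chem} concerns a Lipschitz operator acting on
scenes $f$ that are observed through $t=(m+1)^d$ pixels. It provides a network
with $O(L\log(tK))$ layers and $O(t^2K)$ parameters whose error is at most
\begin{equation}\label{eq:target}
 C_1\,\omega_f\Big(\frac2m\Big)+\frac{C_2}{m}
 +\frac{C_3\,t^3}{(LK\log(K/L))^{1/t}},
\end{equation}
where $\omega_f$ is the modulus of continuity of $f$.

The difficulty lies in the last term. A table of $K$ values determines a
Lipschitz function of $t$ variables only to accuracy of order $K^{-1/t}$, whereas
\eqref{eq:target} asks for order $K^{-2/t}$ when $L$ is proportional to $K$.
However, it never asks for more, because $LK\log(K/L)\le K^2$. A table of $K$
values is therefore enough if the function has at most $t/2$ variables. We reach
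this situation by keeping every second pixel along each axis, which costs only a
constant multiple of $\omega_f(2/m)$.

\subsection{Related Work}

The only earlier proof that we know is the original one
\cite[Section~6.7]{chem}. In the manner of \cite{mhaskar,song}, it replaces
scenes by polynomials and works with their Legendre coefficients. It uses
Bernstein operators, Gaussian quadrature, and inequalities between norms of
polynomials. The rate is imported from the theorem of Shen, Yang and
Zhang~\cite{shen}, which, like that of Yarotsky~\cite{yarotsky}, stores many
function values in the digits of one weight and extracts them with a deep
network. Results of Li, Feng and Zhou~\cite{lfz} then convert the fully
connected network into a convolutional one.

The individual tools of our proof are elementary and known. Reducing an operator
to point samples by a partition of unity goes back at least to Chen and
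Chen~\cite{chen}; Liu et al.~\cite{liu} use it to obtain rates for Lipschitz
operators. Lemma~\ref{lem:max} is a version of the approximation by differences
of max-affine functions in Bal\'azs \cite[Section~5.3]{balazs}. It is related to
the interpolation formula of Siahkamari et al.~\cite{siahkamari} and to quadratic
regularization~\cite{lasry}. Lemma~\ref{lem:affine} is a simple variant of
\cite[Theorem~1]{lfz}, and Lemma~\ref{lem:pool} is the usual binary tree for a
maximum \cite{arora,siahkamari}, written with shared weights. We prove each of
these facts in the form needed, so that no cited result enters the proof.

\subsection{Contributions}

\begin{itemize}
\item A short proof: We observe that subsampling removes the need for bit
extraction in \cite[Theorem~3.3]{chem}. This lets us write down the network
explicitly, within the architecture of \cite{chem}.
\item A stronger statement: The depth is $O(\log(tK))$, independently of $L$. The
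term $C_2/m$ and the regularity assumption on the outputs are not needed, and the
last term of \eqref{eq:target} improves to $O(\sqrt t\,K^{-2^d/t})$.
\end{itemize}

\section{Methodology}

\subsection{Notations}

We write $\NN_+$ for the positive integers, $[n]=\{1,\dots,n\}$, and
$\sigma(u)=\max\{u,0\}$, applied entrywise to vectors. Let $\Omega=[-1,1]^d$. The
space $\CC(\Omega)$ of continuous functions carries the supremum norm
$\|\cdot\|_{L_\infty}$, and $\Pi_m$ is the subspace of polynomials of degree at
most $m$ in each variable. For $f\in\CC(\Omega)$ and an ordered set
$\xi=\{\xi_1,\dots,\xi_n\}\subset\Omega$, put
\[
 S(f,\xi)=(f(\xi_1),\dots,f(\xi_n))^\top,\qquad
 \omega_f(r)=\sup\{|f(u)-f(v)|: u,v\in\Omega,\ \|u-v\|_2\le r\}.
\]
Cutting a segment into $k$ equal parts shows that $\omega_f(kr)\le k\,\omega_f(r)$
for $k\in\NN_+$.

\subsection{Outline of the construction}

A U-shaped network consists of three convolutional blocks: an encoder, a
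bottleneck, and a decoder. The class $\unet(L,K)$ contains those with at most $L$
layers and $K$ parameters; Section~\ref{sec:def} gives the formal definition. In
our network, the encoder extracts a subsampled image $x$. The $i$-th output pixel
is
\[
 \max_{z\in Z}\big(F_i(z)+\ell_z(x)\big)-\max_{z\in Z}\ell_z(x).
\]
Here $Z$ is a grid of at most $K$ coarse images, $F_i(z)$ is the stored answer
for $z$, and each $\ell_z$ is affine. The bottleneck evaluates the affine
functions in this formula, and the decoder takes the maxima and subtracts them.

\section{Understanding the Approximation Error}

Let $\M:\CC(\Omega)\to\CC(\Omega)$ be the imaging operator, $\X$ the set of input
scenes, and $\Y\supset\M(\X)$ the output space. The following two conditions are
Assumptions~3.1 and~3.2 of \cite{chem}.

\begin{assumption}\label{ass:M}
There is $L_\M>0$ with
$\|\M(f)-\M(g)\|_{L_\infty}\le L_\M\|f-g\|_{L_\infty}$ for all
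$f,g\in\CC(\Omega)$.
\end{assumption}

\begin{assumption}\label{ass:Y}
There is $L_\Y>0$ with $|g(u)-g(v)|\le L_\Y\|u-v\|_2$ for all $g\in\Y$ and
$u,v\in\Omega$.
\end{assumption}

We first restate the theorem to be proved. The condition $K>L$ is implicit in
\cite{chem}, since the logarithm in \eqref{eq:target} has to be positive.

\begin{theorem}[{\cite[Theorem~3.3]{chem}}]\label{thm:main}
Let $d,m,L,K\in\NN_+$ with $K>L$, let $t=(m+1)^d$, and let $\X$ lie in the closed
unit ball of $\CC(\Omega)$. Under Assumptions~\ref{ass:M} and~\ref{ass:Y}, there
are a linear map $V_m:\CC(\Omega)\to\Pi_m$ and a set $\xin\subset\Omega$ of $t$
points with the following property. For every set $\xout\subset\Omega$ of $t$
points, some $\Phi\in\unet\big(O(L\log(tK)),O(t^2K)\big)$ satisfies
\[
 \big\|S(\M(f),\xout)-\Phi(S(V_m(f),\xin))\big\|_\infty
 \le C_1\,\omega_f\Big(\frac2m\Big)+\frac{C_2}{m}
 +\frac{C_3\,t^3}{(LK\log(K/L))^{1/t}}
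\]
for all $f\in\X$, where $C_1,C_2,C_3>0$ depend only on $d,L_\M,L_\Y$.
\end{theorem}

We obtain it from the following stronger result.

\begin{theorem}\label{thm:strong}
Let $d,m,K\in\NN_+$, $t=(m+1)^d$, $s=\lceil m/2\rceil^d$, and
$\xin=\{-1+2k/m: k=0,\dots,m\}^d$. Under Assumption~\ref{ass:M}, for every set
$\xout\subset\Omega$ of $t$ points, some
$\Phi\in\unet\big(7\log_2(tK),\,31t^2K\big)$ satisfies
\begin{equation}\label{eq:strong}
 \big\|S(\M(f),\xout)-\Phi(S(f,\xin))\big\|_\infty
 \le (d+1)L_\M\,\omega_f\Big(\frac2m\Big)+\frac{2L_\M\sqrt s}{K^{1/s}}
\end{equation}
for all $f\in\CC(\Omega)$ with $\|f\|_{L_\infty}\le1$.
\end{theorem}

The proofs are in Sections~\ref{sec:strong} and~\ref{sec:main}. The first term of
\eqref{eq:strong} is the cost of knowing the scene at only $s$ points. The second
is the cost of storing answers for only $K$ coarse images. Since
$\lceil m/2\rceil\le(m+1)/2$, we have
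\begin{equation}\label{eq:half}
 s\le t/2^d\le t/2,
\end{equation}
and this is the source of the faster rate.

\section{Conclusions and Discussion}

The bound of \cite{chem} follows from subsampling and a table of $K$ stored
answers. In particular, its dependence on $L$ does not by itself show a benefit
of depth, because logarithmic depth attains it for every $L$.

Our argument uses the fact that the pixels sample a continuous scene. It does not
reprove the theorem of \cite{shen} on arbitrary Lipschitz functions of $t$
variables; it shows that Theorem~\ref{thm:main} does not require that theorem.
Nor does it conflict with lower bounds for such functions, since the first term
of \eqref{eq:strong}, like that of \eqref{eq:target}, remains as $K\to\infty$.

\section{Theoretical Proofs}

\subsection{Formal definition of U-shaped networks}\label{sec:def}

We use the network class of \cite{chem}, in which every convolution has kernel
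size $2$ and stride $2$. For $w\in\RR^2$ and $x\in\RR^a$, set $x_{a+1}=0$ and
\[
 (w*x)_k=w_1x_{2k-1}+w_2x_{2k},\qquad k\in[\lceil a/2\rceil].
\]

\begin{definition}
A \emph{layer} maps $c$ vectors $x^1,\dots,x^c$ of equal length, called channels,
to the $c'$ channels $\sum_{i=1}^c w_{j,i}*x^i+\beta_j\mathbf 1$, $j\in[c']$,
where $w_{j,i}\in\RR^2$ and $\beta_j\in\RR$. It has $(2c+1)c'$ parameters, zeros
included. A \emph{block} applies a sequence of layers to a single input channel,
with $\sigma$ after each layer except the last, and flattens the result into a
vector. A \emph{U-shaped network} is a composition
$\Phi_{\mathrm{out}}\circ\Phi_{\mathrm{bot}}\circ\Phi_{\mathrm{in}}$ of three
blocks. It belongs to $\unet(L,K)$ if the blocks together have at most $L$ layers
and at most $K$ parameters.
\end{definition}

Each block below ends either with one channel or with channels of length one, so
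the order of flattening is unambiguous.

\subsection{Proof of Theorem~\ref{thm:strong}}\label{sec:strong}

The first lemma recovers a Lipschitz function from a table of its values.

\begin{lemma}\label{lem:max}
Let $\Lambda,\rho>0$, let $Z\subset\RR^s$ be finite, and let $g:\RR^s\to\RR$ be
$\Lambda$-Lipschitz for $\|\cdot\|_2$. For $z\in Z$, define the affine function
\[
 \ell_z(x)=\frac{\Lambda}{2\rho}\big(2\langle x,z\rangle-\|z\|_2^2\big)
 =\frac{\Lambda}{2\rho}\big(\|x\|_2^2-\|x-z\|_2^2\big).
\]
If $x$ lies within Euclidean distance $\rho$ of $Z$, then
\[
 \Big|\max_{z\in Z}\big(g(z)+\ell_z(x)\big)-\max_{z\in Z}\ell_z(x)-g(x)\Big|
 \le\Lambda\rho.
\]
\end{lemma}

\begin{proof}
The second maximum is attained at a point $z^*\in Z$ nearest to $x$. Hence the
difference of the two maxima equals
\[
 \max_{z\in Z}\Big\{g(z)+\frac{\Lambda}{2\rho}
 \big(\|x-z^*\|_2^2-\|x-z\|_2^2\big)\Big\}.
\]
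The term with $z=z^*$ is $g(z^*)\ge g(x)-\Lambda\rho$. A term with
$\|x-z\|_2=\tau$ is at most
\[
 g(x)+\Lambda\tau+\frac{\Lambda}{2\rho}(\rho^2-\tau^2)
 =g(x)+\Lambda\rho-\frac{\Lambda}{2\rho}(\tau-\rho)^2
 \le g(x)+\Lambda\rho.\qedhere
\]
\end{proof}

The next two lemmas provide the blocks that evaluate this formula.

\begin{lemma}\label{lem:affine}
Every affine map $A:\RR^a\to\RR^b$ agrees on $[-1,1]^a$ with a block that has at
most $\log_2a+2$ layers and $10a^2+5ab$ parameters.
\end{lemma}

\begin{proof}
Choose $q\in\NN_+$ with $a<2^q\le2a$. Each of the first $q$ layers splits every
channel into its odd and its even entries, using the kernels $(1,0)$ and $(0,1)$.
The biases are $1$ in the first of these layers and $0$ in the others. For
$x\in[-1,1]^a$, all resulting entries are nonnegative, so $\sigma$ does not change
them. We obtain $2^q$ channels of length one, and each $x_i+1$ occupies a channel
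determined by $i$. On channels of length one, the kernel $(w,0)$ is multiplication
by $w$. One more layer therefore computes any affine function of these channels,
in particular $A(x)$. There are $q+1$ layers, and the number of parameters is
\[
 \sum_{j=1}^q(2^j+1)2^j+(2^{q+1}+1)b
 \le\tfrac{16}{3}a^2+4a+(4a+1)b\le10a^2+5ab.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pool}
Let $p,t\in\NN_+$ and $N=2^p$. There is a block with $p+1$ layers and at most
$21p$ parameters that maps every concatenation $(u^1,v^1,\dots,u^t,v^t)$ of
vectors in $\RR^N$ to $(\max_k u^i_k-\max_k v^i_k)_{i\in[t]}$.
\end{lemma}

\begin{proof}
Let $y^0$ be the input and $y^j_k=\max\{y^{j-1}_{2k-1},y^{j-1}_{2k}\}$ for
$j\in[p]$. The desired output is $(1,-1)*y^p$. Since
$\max\{\alpha,\beta\}=\sigma(\alpha-\beta)+\sigma(\beta)-\sigma(-\beta)$, we have
\[
 y^j=\sigma\big((1,-1)*y^{j-1}\big)+\sigma\big((0,1)*y^{j-1}\big)
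 -\sigma\big((0,-1)*y^{j-1}\big).
\]
Take the three vectors $\sigma(\cdot)$ on the right as the channels after layer
$j$. Any convolution of $y^j$ is a sum of convolutions of these channels. Thus
layer $j+1$ can form the next three channels or, when $j=p$, the output. The
number of parameters is $9+21(p-1)+7\le21p$.
\end{proof}

We now combine the lemmas with subsampling.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\emph{Step 1: subsampling.}
Let $\eta=\{\eta_1,\dots,\eta_s\}=\{-1+2k/m: k\in[m]\text{ odd}\}^d\subset\xin$.
Every number in $[0,m]$ lies between two consecutive integers of $[0,m]$, one of
which is odd. Hence every $u\in\Omega$ is within distance $2\sqrt d/m$ of $\eta$.
With $r=2(d+1)/m>2\sqrt d/m$, we may therefore define $R:\RR^s\to\CC(\Omega)$ by
\[
 R(x)(u)=\frac{\sum_{k=1}^s x_k\,\sigma(r-\|u-\eta_k\|_2)}
 {\sum_{k=1}^s\sigma(r-\|u-\eta_k\|_2)}.
\]
This is a convex combination, with weights independent of $x$, of those $x_k$ for
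which $\|u-\eta_k\|_2<r$. Consequently,
\[
 \|R(x)-R(x')\|_{L_\infty}\le\|x-x'\|_2,\qquad
 \|f-R(S(f,\eta))\|_{L_\infty}\le\omega_f(r)\le(d+1)\,\omega_f(2/m).
\]
Define $F:\RR^s\to\RR^t$ by $F(x)=S(\M(R(x)),\xout)$. By Assumption~\ref{ass:M},
each coordinate $F_i$ is $L_\M$-Lipschitz, and
\begin{equation}\label{eq:step1}
 \|S(\M(f),\xout)-F(S(f,\eta))\|_\infty\le(d+1)L_\M\,\omega_f(2/m).
\end{equation}

\emph{Step 2: the table.}
Let $n=\lfloor K^{1/s}\rfloor\ge K^{1/s}/2$. Divide $[-1,1]^s$ into $n^s\le K$
equal cubes, and let $Z$ be the set of their centers. Every point of $[-1,1]^s$
is within distance $\rho=\sqrt s/n$ of $Z$. Take $\ell_z$ from
Lemma~\ref{lem:max} with $\Lambda=L_\M$, and set
\[
 G_i(x)=\max_{z\in Z}\big(F_i(z)+\ell_z(x)\big)-\max_{z\in Z}\ell_z(x),
 \qquad i\in[t].
\]
That lemma gives
\begin{equation}\label{eq:step2}
 \|F(x)-G(x)\|_\infty\le L_\M\,\rho\le2L_\M\sqrt s\,K^{-1/s},
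 \qquad x\in[-1,1]^s.
\end{equation}

\emph{Step 3: the network.}
Choose $N=2^p$ with $K<N\le2K$, and list $Z$ as $z_1,\dots,z_N$, with
repetitions. Let $P:\RR^t\to\RR^s$ select the coordinates that belong to $\eta$.
Lemma~\ref{lem:affine} gives a block $\Phi_{\mathrm{in}}$ equal to $P$ on
$[-1,1]^t$. It also gives a block $\Phi_{\mathrm{bot}}$ equal on $[-1,1]^s$ to the
affine map
\[
 x\mapsto(u^1,v,\dots,u^t,v)\in\RR^{2tN},\qquad
 u^i_k=F_i(z_k)+\ell_{z_k}(x),\quad v_k=\ell_{z_k}(x).
\]
Let $\Phi_{\mathrm{out}}$ be the block of Lemma~\ref{lem:pool}, and let
$\Phi=\Phi_{\mathrm{out}}\circ\Phi_{\mathrm{bot}}\circ\Phi_{\mathrm{in}}$. If
$\|f\|_{L_\infty}\le1$, then $\Phi(S(f,\xin))=G(S(f,\eta))$, so \eqref{eq:step1}
and \eqref{eq:step2} prove \eqref{eq:strong}.

Finally, we have $s\le t/2$ by \eqref{eq:half}, as well as $t\ge2$ and
$p\le\min\{\log_2K+1,K\}$. The number of layers is thus at most
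\[
 (\log_2t+2)+(\log_2s+2)+(p+1)\le2\log_2t+\log_2K+5\le7\log_2(tK),
\]
and the number of parameters is at most
\[
 (10t^2+5ts)+(10s^2+10stN)+21p\le15t^2+10t^2K+21K\le31t^2K.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
Take $\xin$ from Theorem~\ref{thm:strong}, and let $V_m:\CC(\Omega)\to\Pi_m$ be
tensor-product Lagrange interpolation on $\xin$. This map is linear, and
$S(V_m(f),\xin)=S(f,\xin)$. Given $\xout$, the network of
Theorem~\ref{thm:strong} has the required size because $L\ge1$. From
\eqref{eq:half} and $0<\log(K/L)\le K/L$ we get
\[
 \frac{\sqrt s}{K^{1/s}}\le\frac{t^3}{(K^2)^{1/t}}
 \le\frac{t^3}{(LK\log(K/L))^{1/t}}.
\]
Hence \eqref{eq:strong} gives the claim with $C_1=(d+1)L_\M$, $C_3=2L_\M$, and any
$C_2>0$.
\end{proof}

We close with comments that are not needed for the proof.

\medskip\noindent
\textbf{The role of $V_m$ and $\xin$.}
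Interpolation is only a convenient choice. The same error bound and network size
hold for the choice made in \cite{chem}, where $V_m(f)$ is the tensor-product
Bernstein polynomial of $f$ and is sampled on the Gauss--Legendre grid $\xi'$. In
that case the input is $S(V_m(f),\xi')=B\,S(f,\xin)$, where $\xin$ is our uniform
grid and $B$ is the $t\times t$ matrix of values of the Bernstein basis on
$\xi'$. The rows of $B$ are nonnegative and sum to one, so the input lies in
$[-1,1]^t$. Moreover, $B$ is invertible, because no nonzero element of $\Pi_m$
vanishes on a product grid with $m+1$ nodes per axis. It suffices to replace $P$
by $PB^{-1}$ in Step~3.

\medskip\noindent
\textbf{The role of $\xout$.}
The table stores values of $\M$ directly at the points of $\xout$. No output
function is ever discretized and reconstructed, which is why
Assumption~\ref{ass:Y} and the term $C_2/m$ are unnecessary.

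\begin{remark}
The original proof begins with the estimate
$\|f-V_m(f)\|_{L_\infty}\le\frac{5d}{4}\omega_f(2/m)$ for the Bernstein operator.
This operator does not converge that fast. For $d=1$ and $f(u)=|u|$, the error at
$0$ is $2^{-m}\sum_{k=0}^m\binom mk|2k/m-1|\sim\sqrt{2/(\pi m)}$, whereas the
stated bound is at most $5/(2m)$. Our proof uses no approximation property of
$V_m$, so the theorem itself is unaffected.
\end{remark}

\end{document}
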